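\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A short proof of the limiting distribution of the EM-test\\ in a heteroscedastic contaminated normal mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contaminated normal mixtures describe the $z$-scores produced by many parallel tests. Niu, Li and Fu constructed an EM-test of homogeneity for such mixtures with unequal variances, and found its null limit to be a shifted mixture of two chi-squared distributions. Their proof takes its two main steps, consistency and a likelihood expansion, from earlier work on general normal mixtures. We give a short proof that needs neither result. One integration by parts against the empirical distribution function handles both steps, with no partition or covering of the parameter space. The argument also allows a wider class of variance penalties.
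\end{abstract}

\noindent\textbf{Keywords:} contaminated normal model; EM-test; empirical distribution function; homogeneity test; penalized likelihood.

\section{Introduction}

In a study that compares thousands of genes between two groups, the evidence on each gene is often reduced to a $z$-score. A first question is whether all the scores could have come from a single centred normal distribution. Niu, Li and Fu \cite{NLF} approach it through the model
\begin{equation}\label{model}
g_\theta(x)=(1-\alpha)f(x;0,\sigma_1)+\alpha f(x;\mu,\sigma_2),
\qquad \theta=(\alpha,\mu,\sigma_1,\sigma_2),
\end{equation}
where $f(x;\mu,\sigma)$ is the $N(\mu,\sigma^2)$ density. The null hypothesis says that the data are $N(0,\sigma_0^2)$ for some $\sigma_0>0$. Adapting the EM-test of \cite{LCM,CL}, they obtain a statistic whose null limit is $\frac12\chi_1^2+\frac12\chi_2^2$ plus a known constant.

Theirs is the only proof of this theorem that we know, and much of it lies outside their paper. For the consistency of the EM iterates, the reader is referred to the proofs of two lemmas and a theorem of Chen and Li \cite{CL}. The quadratic bound on the log-likelihood is quoted from the technical report behind \cite{CL}. Consistency is the harder step, because the likelihood is unbounded and the parameter space is not compact. The standard treatments \cite{CTZ,Tanaka,Chen} split the parameter space according to which variances are small, count the observations in short intervals, and finish with a compactness argument of Wald's type.

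Our proof avoids this machinery. Raising each $\sigma_h$ to at least $n^{-3}$ can lower the fitted density at only one observation per component, and the penalty pays for that loss. After this change, $\log(g_\theta+1/n)$ has total variation $O(\log n)$ for every $\theta$. An integration by parts then bounds the likelihood on the whole parameter space at once. The same integration by parts controls the remainder in a two-sided quadratic expansion. This single expansion gives the upper bound, the lower bound and the null fit. The only outside tools are textbook facts, such as the central limit theorem and the $n^{-1/2}$ rate of the Kolmogorov statistic.

Several ingredients have earlier sources. Tanaka \cite[Lemma 4.1.3]{Tanaka} uses the fact that a very narrow component captures at most one observation. Deriving Hellinger consistency from the logarithm of a density plus a constant is a device of shape-constrained estimation \cite{PWM}; see \cite{BD} for two-component mixtures in that setting. The expansion in Hermite polynomials, with moments of the mixing distribution as coefficients, follows \cite{CL,NLF}. Maximizing a quadratic over a cone goes back to Chernoff \cite{Chernoff}.

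Section \ref{main} recalls the test, states the theorem and discusses the penalties. The Appendix contains the complete proof. Since the test is unchanged, we refer to \cite{NLF} for simulations and data analysis.

\section{Main Results}\label{main}

\subsection{EM-test}

For a random sample $X_1,\dots,X_n$ and penalties $p$ and $p_n$, let
\[
l_n(\theta)=\sum_{i=1}^n\log g_\theta(X_i),\qquad
pl_n(\theta)=l_n(\theta)+p(\alpha)+p_n(\sigma_1)+p_n(\sigma_2),
\]
and put $\hat\sigma_0^2=n^{-1}\sum_iX_i^2$. Fix $\alpha_1,\dots,\alpha_J\in(0,1)$ and an integer $K\ge1$. For each $j$, the procedure of \cite{NLF} generates $\theta^{(k)}=(\alpha^{(k)},\mu^{(k)},\sigma_1^{(k)},\sigma_2^{(k)})$ as follows. We drop $j$ from the notation for the iterates, and any measurable choice among maximizers is allowed.

\medskip
Step 1. Let $\theta^{(1)}$ maximize $pl_n(\theta)$ subject to $\alpha=\alpha_j$.

\medskip
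Step 2. For $k=1,\dots,K-1$, form the weights
$w_i=\alpha^{(k)}f(X_i;\mu^{(k)},\sigma_2^{(k)})/g_{\theta^{(k)}}(X_i)$ and the function
\begin{align*}
Q_k(\theta)={}&\sum_{i=1}^n\Big[(1-w_i)\log\{(1-\alpha)f(X_i;0,\sigma_1)\}
+w_i\log\{\alpha f(X_i;\mu,\sigma_2)\}\Big]\\
&+p(\alpha)+p_n(\sigma_1)+p_n(\sigma_2).
\end{align*}
Let $(\alpha^{(k+1)},\sigma_1^{(k+1)},\sigma_2^{(k+1)})$ maximize $Q_k$ with $\mu$ held at $\mu^{(k)}$, and let $\mu^{(k+1)}=\sum_iw_iX_i/\sum_iw_i$.

\medskip
Step 3. Put $M_n^{(K)}(\alpha_j)=2\{pl_n(\theta^{(K)})-pl_n(1,0,\hat\sigma_0,\hat\sigma_0)\}$.

\medskip\noindent
The test rejects for large values of $EM_n^{(K)}=\max_jM_n^{(K)}(\alpha_j)$.

\subsection{Asymptotic properties}

The conditions are those of \cite{NLF}, with D2 and D3 made precise; Section \ref{pen} shows why this is necessary. The penalty $p_n$ may depend on the data, and $a^+=\max(a,0)$.
\begin{enumerate}
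\item[D1] $p$ is continuous on $(0,1]$, $p(1)=0$, and $p(\alpha)\to-\infty$ as $\alpha\to0$.
\item[D2] $\sup_{\sigma>0}p_n(\sigma)^+=o_p(n)$, and $p_n(\sigma)=o_p(n)$ for each fixed $\sigma>0$.
\item[D3] $p_n'(\sigma)=o_p(n^{1/6})$, locally uniformly in $\sigma>0$.
\item[D4] With probability tending to one, $p_n(\sigma)\le4(\log n)^2\log\sigma$ for all $\sigma\le n^{-1}$.
\end{enumerate}

\begin{theorem}[Niu, Li and Fu]\label{thm}
Assume D1--D4, and let the sample come from $N(0,\sigma_0^2)$. For any fixed $\alpha_1,\dots,\alpha_J\in(0,1)$ and $K\ge1$,
\[
EM_n^{(K)}\to\tfrac12\chi_1^2+\tfrac12\chi_2^2+2\max_jp(\alpha_j)
\]
in distribution as $n\to\infty$. Here $\frac12\chi_1^2+\frac12\chi_2^2$ denotes the equal mixture of the two distributions.
\end{theorem}

The limit can be understood through three local coordinates: the mean of \eqref{model}, the weighted average of the two component variances, and their squared difference. The three scores are orthogonal. The first coordinate contributes $\chi_1^2$, and the contribution of the second is cancelled by the null fit. The third cannot be negative, so it contributes a further $\chi_1^2$ half of the time. Finitely many EM steps move $\alpha$ by only $o_p(1)$, which explains the shift.

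\subsection{Choice of the penalty functions}\label{pen}

In \cite{NLF}, D2 is printed as $\sup|p_n(\sigma)|=o(n)$. With the supremum taken over all $\sigma>0$, this contradicts D4. Our D2 is weaker, and is the form used in \cite[Condition C2]{CLL}.

Condition D3 is printed as holding at any $\sigma>0$, but inequality (A3) of \cite{NLF} applies it at random points near $\sigma_0$. A merely pointwise bound would not suffice. To see this, let $\sigma_0=1$ and take a smooth function $b$ supported on $[1,3]$ with $b(2)=1$. Add $n^{3/4}b\{n^{1/4}(\sigma-1)\}$ to the penalty \eqref{rec} below, with $a_n=1$. Conditions D2 and D4 still hold, and the derivative at each fixed $\sigma$ is eventually unchanged. Compared with the null fit, the point $\mu=0$, $\sigma_1=\sigma_2=1+2n^{-1/4}$ loses $O_p(n^{1/2})$ in log-likelihood and gains $2n^{3/4}+o_p(1)$ in variance penalty. Thus $EM_n^{(K)}\to\infty$ in probability.

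The penalties recommended in \cite{NLF} are $p(\alpha)=\log\alpha$ and
\begin{equation}\label{rec}
p_n(\sigma)=-a_n\{\hat\sigma_0^2/\sigma^2+\log(\sigma^2/\hat\sigma_0^2)\}.
\end{equation}
Here $p_n(\sigma)\le-a_n\hat\sigma_0^2/(2\sigma^2)$ and $p_n'(\sigma)=2a_n(\hat\sigma_0^2/\sigma^3-1/\sigma)$. Hence D1--D4 hold when $a_n>0$ is bounded away from zero and is $o_p(n^{1/6})$, as is the case for their tuned value.

Our proof needs less than D3 and D4; see \eqref{used}. It is enough that $p_n'=o_p(n^{1/4})$ uniformly near $\sigma_0$, and that $p_n(\sigma)\le\log(\sigma/\sigma_0)$ for $\sigma<\sigma_0n^{-3}$.

\appendix
\numberwithin{equation}{section}
\section{Proofs}

Dividing the data by $\sigma_0$ and replacing $p_n(\sigma)$ by $p_n(\sigma_0\sigma)$ leaves the statistic unchanged, so we take $\sigma_0=1$. By D1, $\sup p<\infty$. By D2--D4, the rescaled penalty satisfies, for some $\eta>0$,
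\begin{equation}\label{used}
\begin{gathered}
\sup p_n^++|p_n(1)|=o_p(n),\qquad
\sup_{|\sigma-1|\le\eta}|p_n'(\sigma)|=o_p(n^{1/4}),\\
p_n(\sigma)\le\log\sigma\quad\text{for all }\sigma<n^{-3}.
\end{gathered}
\end{equation}
Here and below, events whose probability tends to zero are ignored.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $F_n$ be the empirical distribution function. Write
\[
\theta_0=(1,0,1,1),\qquad
\rho(\theta)=|\mu|+|\sigma_1^2-1|+|\sigma_2^2-1|,\qquad
B(x)=e^{x^2/10}.
\]
If $\psi$ is continuously differentiable and $(|\psi|+|\psi'|)/B$ is bounded, integration by parts gives
\begin{equation}\label{parts}
\frac1n\sum_{i=1}^n\psi(X_i)-\int\psi\phi=-\int(F_n-\Phi)\psi'.
\end{equation}
This holds for every sample, so $\psi$ may depend on the data. We combine it with
\begin{equation}\label{rates}
\sup|F_n-\Phi|=O_p(n^{-1/2}),\qquad \int|F_n-\Phi|B=O_p(n^{-1/2}).
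\end{equation}
The first bound is Kolmogorov's. The second follows from
$E|F_n(x)-\Phi(x)|\le[\Phi(x)\{1-\Phi(x)\}/n]^{1/2}\le n^{-1/2}e^{-x^2/4}$.

Lemma \ref{cons} uses the first bound to prove consistency, and Lemma \ref{quad} uses the second to expand the likelihood. The theorem is then deduced from the two lemmas. In both, $\delta\in(0,1/2)$ is fixed.

\begin{lemma}\label{cons}
Let $\theta=\theta_n$ be a random sequence with $\alpha\in[\delta,1-\delta]$ and $pl_n(\theta)\ge pl_n(\theta_0)-o_p(n)$. Then $\rho(\theta)=o_p(1)$.
\end{lemma}

\begin{proof}
Let $s=n^{-3}$, and obtain $\theta^*$ from $\theta$ by replacing each $\sigma_h$ with $\max(\sigma_h,s)$. The probability that some two observations are within $2s$ of each other is $O(n^2s)\to0$. We may therefore assume that every interval $[c-s,c+s]$ contains at most one observation. For $\sigma<s$,
\[
f(x;c,\sigma)\le f(x;c,s)\ \text{ if }|x-c|\ge s,\qquad
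f(x;c,\sigma)\le(s/\sigma)f(x;c,s)\ \text{ for all }x.
\]
The first inequality holds because $f(x;c,\sigma)$ increases in $\sigma$ on $(0,|x-c|]$. Thus raising $\sigma_h$ to $s$ lowers $l_n$ by at most $\log(s/\sigma_h)\le-p_n(\sigma_h)$. By \eqref{used} and the law of large numbers,
\begin{equation}\label{low}
l_n(\theta^*)\ge pl_n(\theta)-\sup p-2\sup p_n^+
\ge l_n(\theta_0)-o_p(n)=n\int\phi\log\phi-o_p(n).
\end{equation}

Next let $g=g_{\theta^*}$ and $\psi=\log(g+1/n)$. Write $g=g_1+g_2$ as in \eqref{model}. Each term rises from zero to a maximum of at most $n^3$ and then falls to zero, so
\[
\int|\psi'|\le\sum_{h=1}^2\int\frac{|g_h'|}{g_h+1/n}\le4\log(1+n^4).
\]
Since $\log g\le\psi$, \eqref{parts} and \eqref{rates} give $l_n(\theta^*)/n\le\int\psi\phi+o_p(1)$. Combining this with \eqref{low} and the inequality $\log z\le2(\sqrt z-1)$, we get
\[
-o_p(1)\le\int\phi\log\frac{g+1/n}{\phi}
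\le2\int\sqrt{g\phi}-2+\frac2{\sqrt n}\int\sqrt\phi
=-\int(\sqrt g-\sqrt\phi)^2+o(1).
\]
Hence the Hellinger distance between $g_{\theta^*}$ and $\phi$ is $o_p(1)$.

Each coordinate of $\theta^*$ is within $s$ of that of $\theta$. It therefore remains to show that $\rho\to0$ along any nonrandom sequence of mixtures with $\alpha\in[\delta,1-\delta]$ that converges to $\phi$ in Hellinger distance. Such a sequence is tight. Both weights are at least $\delta$, so both components are tight and $(\mu,\sigma_1,\sigma_2)$ is bounded. Every limit point satisfies $(1-\alpha)N(0,\sigma_1^2)+\alpha N(\mu,\sigma_2^2)=N(0,1)$, where zero variances are allowed. The first moment gives $\mu=0$. The second and fourth moments then give
\[
(1-\alpha)\sigma_1^2+\alpha\sigma_2^2=1=(1-\alpha)\sigma_1^4+\alpha\sigma_2^4.
\]
Thus $(1-\alpha)(\sigma_1^2-1)^2+\alpha(\sigma_2^2-1)^2=0$, and $\sigma_1=\sigma_2=1$.
\end{proof}

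For the expansion, put $v_h=\sigma_h^2-1$, $m=(1-\alpha)v_1+\alpha v_2$ and $d=v_2-v_1$. Then
\begin{equation}\label{inv}
v_1=m-\alpha d,\qquad v_2=m+(1-\alpha)d,\qquad
(1-\alpha)v_1^2+\alpha v_2^2=m^2+\alpha(1-\alpha)d^2.
\end{equation}
Define
\[
t(\theta)=\Big(\alpha\mu,\ \frac m{\sqrt2},\ \frac{\sqrt{24}}8\,\alpha(1-\alpha)d^2\Big),\qquad
H(x)=\Big(x,\ \frac{x^2-1}{\sqrt2},\ \frac{x^4-6x^2+3}{\sqrt{24}}\Big).
\]
The entries of $H$ are Hermite polynomials, centred and orthonormal under $\phi$. Hence
\[
W=(W_1,W_2,W_3)=n^{-1/2}\sum_{i=1}^nH(X_i)\to N(0,I_3)
\]
in distribution. Finally, let $L_n(\theta)=2\{pl_n(\theta)-p(\alpha)-pl_n(\theta_0)\}$.

\begin{lemma}\label{quad}
Let $\theta=\theta_n$ be a random sequence with $\alpha\in[\delta,1-\delta]$ and $\rho(\theta)=o_p(1)$. With $u=\sqrt n\,t(\theta)$,
\[
L_n(\theta)=2u\cdot W-|u|^2+o_p(1)(1+|u|^2).
\]
\end{lemma}

\begin{proof}
Write $\rho=\rho(\theta)$ and $t=t(\theta)$. We may assume $\rho\le1/10$. The constants in the $O(\cdot)$ terms below depend only on $\delta$. From \eqref{inv} and the definition of $t$,
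\begin{equation}\label{size}
|\mu|+|m|+\rho^2=O(|t|),\qquad |t|=O(\rho).
\end{equation}

For $|\mu|,|v|\le1/10$, consider
\[
R(x;\mu,v)=\frac{f(x;\mu,\sqrt{1+v})}{\phi(x)}
=(1+v)^{-1/2}\exp\Big\{\frac{vx^2+2\mu x-\mu^2}{2(1+v)}\Big\}.
\]
The coefficient of $x^2$ in the exponent is at most $1/18$ in absolute value. So $R$, $1/R$ and all partial derivatives of $R$ in $(x,\mu,v)$ up to order four are $O(B)$. Taylor's formula in $(\mu,v)$ gives
\[
R(x;\mu,v)=1+\mu x+\frac v2(x^2-1)+\frac{v^2}8(x^4-6x^2+3)
+O\{(\mu^2+|\mu v|+|v|^3)B\}.
\]
Applied to $\partial R/\partial x$, it shows that the $x$-derivative of the remainder obeys the same bound. Average over the two components and use \eqref{inv} and \eqref{size} to obtain
\[
y:=g_\theta/\phi-1=t\cdot H+r,\qquad
|r|+|r'|=O\{(|\mu|\rho+\rho^3+m^2)B\}=O(\rho|t|B).
\]
Both $y$ and $H$ integrate to zero against $\phi$, and hence so does $r$. By \eqref{parts} and \eqref{rates},
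\begin{equation}\label{rem}
\sum_{i=1}^nr(X_i)=O_p(1)\,\rho|u|.
\end{equation}

We have $y=O(|t|B)$. Also $1/(1+y)=O(B)$, since $1+y$ is an average of two values of $R$. Therefore
\[
2\log(1+y)=2y-y^2+2\int_0^y\frac{z^2}{1+z}\,dz
=2t\cdot H-(t\cdot H)^2+2r+O(\rho|t|^2B^4).
\]
Sum this over the sample. By the law of large numbers, $n^{-1}\sum_iH(X_i)H(X_i)^{\top}\to I_3$ and $n^{-1}\sum_iB(X_i)^4\to Ee^{2X_1^2/5}<\infty$. Together with \eqref{rem}, this yields
\[
2\{l_n(\theta)-l_n(\theta_0)\}=2u\cdot W-|u|^2+o_p(1)(1+|u|^2).
\]
Lastly, $|\sigma_h-1|\le\rho=O(n^{-1/4}|u|^{1/2})$ by \eqref{size}. So \eqref{used} gives $p_n(\sigma_h)-p_n(1)=o_p(1)|u|^{1/2}$, which the error term absorbs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Fix $j$. Step 2 does not decrease $Q_k$, because $\mu^{(k+1)}$ maximizes $Q_k$ in $\mu$ whatever the other parameters are. As in \cite{DLR}, Jensen's inequality gives $pl_n(\theta)-pl_n(\theta^{(k)})\ge Q_k(\theta)-Q_k(\theta^{(k)})$. Hence, for $k\le K$,
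\begin{equation}\label{mono}
pl_n(\theta^{(k)})\ge pl_n(\theta^{(1)})\ge pl_n(\alpha_j,0,1,1)=pl_n(\theta_0)+p(\alpha_j).
\end{equation}

We show by induction on $k$ that
\begin{equation}\label{stay}
\alpha^{(k)}=\alpha_j+o_p(1),\qquad\rho(\theta^{(k)})=o_p(1).
\end{equation}
The first statement is trivial for $k=1$, and for every $k$ it implies the second by \eqref{mono} and Lemma \ref{cons}. Suppose both hold for some $k<K$. The log-odds of $w_i$ and of $\alpha^{(k)}$ differ by $\log\{f(X_i;\mu^{(k)},\sigma_2^{(k)})/f(X_i;0,\sigma_1^{(k)})\}$. This is a quadratic in $X_i$ whose coefficients are $o_p(1)$ and do not depend on $i$. The logistic function is Lipschitz, so $\bar w=n^{-1}\sum_iw_i=\alpha_j+o_p(1)$. Pinsker's inequality and a comparison of $Q_k$ at $\alpha^{(k+1)}$ and at $\bar w$ give
\[
2(\alpha^{(k+1)}-\bar w)^2
\le\bar w\log\frac{\bar w}{\alpha^{(k+1)}}+(1-\bar w)\log\frac{1-\bar w}{1-\alpha^{(k+1)}}
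\le\frac{\sup p-p(\bar w)}n=o_p(1).
\]
This proves \eqref{stay}. In particular, $p(\alpha^{(K)})=p(\alpha_j)+o_p(1)$.

We now apply Lemma \ref{quad} three times. Let $W^*=(W_1,W_2,W_3^+)$. First, the third coordinate of $t$ is never negative, so for some $\varepsilon_n=o_p(1)$,
\[
L_n(\theta^{(K)})\le\sup_{u:\,u_3\ge0}\{2u\cdot W-(1-\varepsilon_n)|u|^2\}+\varepsilon_n
=\frac{|W^*|^2}{1-\varepsilon_n}+\varepsilon_n=|W^*|^2+o_p(1).
\]
Second, with $\alpha=\alpha_j$, the equation $\sqrt n\,t=W^*$ determines $\mu$, $m$ and $d\ge0$, all of which are $o_p(1)$. Let $\tilde\theta$ be the parameter they define through \eqref{inv}. Since $pl_n(\theta^{(K)})\ge pl_n(\theta^{(1)})\ge pl_n(\tilde\theta)$,
\[
L_n(\theta^{(K)})\ge L_n(\tilde\theta)+o_p(1)=|W^*|^2+o_p(1).
\]
Third, the point $\hat\theta=(1/2,0,\hat\sigma_0,\hat\sigma_0)$ has $\sqrt n\,t(\hat\theta)=(0,W_2,0)$, so
\[
2\{pl_n(1,0,\hat\sigma_0,\hat\sigma_0)-pl_n(\theta_0)\}=L_n(\hat\theta)=W_2^2+o_p(1).
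\]

As $M_n^{(K)}(\alpha_j)=L_n(\theta^{(K)})-L_n(\hat\theta)+2p(\alpha^{(K)})$, taking the maximum over the finitely many $j$ gives
\[
EM_n^{(K)}=W_1^2+(W_3^+)^2+2\max_jp(\alpha_j)+o_p(1).
\]
The pair $(W_1,W_3)$ converges in distribution to a pair $(Z_1,Z_3)$ of independent standard normal variables. The variable $Z_1^2+(Z_3^+)^2$ is $\chi_1^2$ given $Z_3\le0$ and $\chi_2^2$ given $Z_3>0$, and each event has probability $1/2$. The theorem follows.
\end{proof}

\end{document}
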